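# A Cube-Root Law for Sampling from Decomposable Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of concave functions of modular functions are among the most widely used submodular objectives. We determine, up to an absolute constant, the temperature at which the probabilistic models they define stop being tractable. Suppose that each term involves at most $k$ elements and that each singleton has value at most one. Path coupling reaches inverse temperatures of order $1/k$, and methods for general Lipschitz interactions reach order $k^{-1/2}$. We prove that the threshold is of order $k^{-1/3}$. Below it, the Gibbs sampler has spectral gap of the optimal order $1/n$, for any number of terms, any pattern of overlaps, and any added modular function. Above it, the Gibbs sampler can take exponential time, and approximating the partition function is NP-hard even within an exponential factor. We also show that, if $k$ is unrestricted, sums of truncated cardinality functions are hard at every positive inverse temperature.

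## 1 Introduction

A set function $F$ defines a distribution $p(S)\propto\exp(\beta F(S))$, which favors diverse or representative sets when $F$ is submodular [9]. Gotovos, Hassani and Krause [12] asked when such models can be sampled efficiently. For decomposable functions, they showed that the Gibbs sampler mixes fast when $\beta$ is small compared with two quantities: how much a single element contributes, and how many elements a single term involves.

The second quantity is the troublesome one, since a feature in a summarization model, or a region in an image, may involve thousands of elements. If singletons have value at most one and each term involves $k$ elements equally, the condition of [12] reads $\beta<2/k$. For arbitrary Lipschitz terms, Barvinok [5, 6] proved that the partition function has no zeros up to scale $k^{-1/2}$, which yields approximation algorithms. He also showed that this zero-free scale is optimal.

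The terms used in practice have more structure. Most are concave functions of weighted counts, which is the original meaning of "decomposable" in the work of Stobbe and Krause [19]. With continuous variables such a model would be log-concave, and hence tractable at every temperature. It is natural to ask how much of this advantage survives on subsets.

In this paper we answer that question for the whole class, by locating its computational threshold at $\beta=\Theta(k^{-1/3})$. Concavity therefore lets the Gibbs sampler pass the square-root barrier by a polynomial factor. Unless NP = RP, no other algorithm improves on it by more than a constant factor in the temperature.

## 2 Problem Setup

Let $V=[n]$, and identify $S\subseteq V$ with its indicator vector $x\in\{0,1\}^n$. We consider distributions

$$p(S)=\frac{\exp(\beta F(S))}{Z},\qquad F=m+f,\qquad f(S)=\sum_{\ell\in[L]}\phi_\ell\Big(\sum_{v\in S}w_{\ell v}\Big).\tag{1}$$

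Here $m$ is an arbitrary modular function, the weights $w_{\ell v}$ are nonnegative, and each $\phi_\ell$ is concave and nondecreasing with $\phi_\ell(0)=0$. Such an $F$ is submodular. The model has *arity* $k$ if each vector $w_\ell$ has at most $k$ nonzero entries. Its *load* is

$$\lambda:=\beta\max_{v\in V}f(\{v\}).$$

Neither quantity depends on $m$, and we place no bound on the number of terms that contain an element.

**Example models** The class contains the saturated coverage and square-root diversity functions of document summarization [16]. It also contains concave functions of cardinality, set cover functions, and antiferromagnetic Ising models. Facility location belongs to it as well, because $\max_{v\in S}w_v=\int_0^\infty\min\{|\{v\in S:w_v>t\}|,1\}\,dt$.

**Hinge form** On the finitely many arguments that occur, each $\phi_\ell$ is a nonnegative combination of functions $\min\{\cdot,t\}$. Capping the weights at $t$ does not change $\min\{w(S),t\}$, and $\min\{y,t\}=y-(y-t)_+$. After capping, absorbing coefficients into the weights, and reindexing, we obtain

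$$p(x)=\pi(x)\rho(x),\qquad \rho\propto\exp\Big(-\sum_\ell\chi_\ell\Big),\qquad \chi_\ell(x)=(w_\ell\cdot x-t_\ell)_+,\qquad \max_v\sum_\ell|w_{\ell v}|\le\lambda,\tag{2}$$

where $\pi$ is a product distribution and each $w_\ell$ still has at most $k$ nonzero entries. This form is preserved by conditioning on coordinates and by changing $m$.

## 3 Sampling and Mixing Times

**The Gibbs sampler** In each step, the sampler picks a uniformly random $v$ and redraws $x_v$ from its conditional distribution. Its spectral gap is at least $\gamma/n$ exactly when

$$\gamma\operatorname{Var}_p(h)\le\sum_v\mathbb E_p\operatorname{Var}(h\mid x_{-v})\quad\text{for all }h.\tag{3}$$

Product distributions have $\gamma=1$.

**Mixing times** We write $t_{\rm mix}(\epsilon)$ for the number of steps needed to reach total variation distance $\epsilon$ from the worst starting state. With $p_{\min}=\min_Sp(S)$, inequality (3) gives $t_{\rm mix}(\epsilon)\le\lceil(n/\gamma)\log(1/(\epsilon p_{\min}))\rceil$ [15].

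We write $\partial_vg(x)=g(x_{-v},1)-g(x_{-v},0)$, so that $\partial_v\partial_vg=0$. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 4 Theoretical Results

The following two subsections show that tractability is governed by the single quantity

$$\eta:=\lambda k^{1/3}.$$

### 4.1 Rapid mixing

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every model (1) with $\eta\le1/(3C_0)$, the Gibbs sampler has spectral gap at least $(1-C_0\eta)/n$, and*

$$t_{\rm mix}(\epsilon)\le C\,n^{1+2C_0\eta}\log\Big(2+\frac1\epsilon\log\frac1{p_{\min}}\Big).$$

*The same holds for every distribution of the form (2), with weights of either sign.*

Since every model has arity at most $n$, we get a guarantee that needs no sparsity.

**Corollary 1.** *If $\lambda\le n^{-1/3}/(3C_0)$, then the spectral gap is at least $2/(3n)$.*

**The Bochner method** We use a discrete Bochner identity of the kind developed by Boudou, Caputo, Dai Pra and Posta [7]. It reduces (3) to a bound on a quadratic form in the discrete Hessian of $F$. The standard way to proceed is to bound this Hessian at every state, but that fails here. For example, take $\min\{w(S),2\}$ with $k/2$ weights equal to one and $k/2$ equal to two. At the empty set its Hessian has a positive eigenvalue of order $k$, in spite of concavity.

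The identity also contains a positive term that penalizes rapid variation of the test functions. We use this term to show that test functions cannot exploit the bad states. Given a positive weight $\rho$ on a cube, write

$$\langle g\rangle=\sum_x\rho(x)g(x),\qquad\|g\|^2=\langle g^2\rangle,\qquad\|g\|_*^2=\|g\|^2+\sum_v\|\partial_vg\|^2.$$

**Lemma 1.** *Let $d\le k$, and let $\rho>0$ on $\{0,1\}^d$ satisfy $|\partial_v\log\rho|\le k^{-1/3}$ for all $v$. Let $\chi=(w\cdot x-t)_+$. For all functions $c_1,\dots,c_d,g$, and every $u\in[d]$,*

$$\sum_{v,z}\langle c_vc_z\,\partial_v\partial_z\chi\rangle\ge-Ck^{1/3}\sum_v|w_v|\,\|c_v\|_*^2,\tag{4}$$

$$\sum_v\langle g^2\,|\partial_u\partial_v\chi|\rangle\le Ck^{2/3}|w_u|\,\|g\|_*^2.\tag{5}$$

The lemma assumes nothing about $\rho$ beyond a Lipschitz bound. This is why the other terms of the model may overlap with $\chi$ in any way.

**Proof outline of Theorem 1** After setting aside about $k^{2/3}$ heavy coordinates, we write the Hessian of $\chi$ exactly as a positive semidefinite matrix of rank one, plus first derivatives of functions supported near the hyperplane $w\cdot x=t$. Summation by parts removes these derivatives at the price of the Lipschitz constant $k^{-1/3}$. A Littlewood–Offord bound for the slab around the hyperplane gains a second factor $k^{-1/3}$. Together they reduce the pointwise bound $k$ to $k^{1/3}$. We handle the modular term by averaging over random faces of the cube. Appendix A contains the complete proof.

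### 4.2 Hardness

We call a class of models *hard* if, for some $\delta>0$, the following three statements hold.

1. The class contains arbitrarily large models with $t_{\rm mix}(1/4)\ge e^{\delta n}$.
2. Approximating $Z$ within a factor $e^{\delta n}$ on the class is NP-hard.
3. Unless NP = RP, no polynomial-time algorithm samples from the class within total variation distance $1/4$.

**Theorem 2.** *There are absolute constants $C_1$ and $k_0$ such that, for every $k\ge k_0$, the class of models (1) with arity $k$ and $\eta\le C_1$ is hard.*

The construction uses two different weights within a term. Without weights, we can still rule out any temperature condition that is independent of the arity.

**Theorem 3.** *For every $\lambda>0$ there is a $k$ such that the class of models with arity $k$, load at most $\lambda$, and*

$$f(S)=\sum_\ell a_\ell\min\{|S\cap V_\ell|,t_\ell\},\qquad a_\ell\ge0,\ t_\ell\in\mathbb N,$$

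*is hard.*

**Phase coexistence** As in Sly's reduction for the hard-core model [18], we build a gadget with two phases and use copies of it to encode MAX-CUT. The difficulty is to obtain two phases from weak concave terms. Our source of phases is integrality. The mechanism is related to the localization of integer-valued height functions at all temperatures [11].

**Proof outline of Theorem 2** Take many blocks of order $k$ elements, and use weak terms to tie their counts together. The counts then move as one, with individual fluctuations of order $1/\lambda$. Shifting them by $q$ costs only about $q^2/k$ per block in entropy. Auxiliary blocks, whose elements weigh $q$ times more, create a potential of period $q$ and amplitude about $q\lambda^2$. When $q$ is a large multiple of $1/\lambda$, this potential survives the fluctuations. It outweighs the entropy cost once $k$ is a large multiple of $\lambda^{-3}$. Appendix B contains the complete proofs of Theorems 2 and 3.

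## 5 Further Related Work

Rebeschini and Karbasi [17] obtained Dobrushin-type conditions similar to those of [12]. Anari et al. [3] proved an optimal spectral gap when the discrete Hessian has small operator norm at every state. Chen et al. [8] gave a one-sided criterion that is also imposed at every state. By the example in Section 4.1, these two criteria require $\lambda=O(1/k)$ in the worst case over our class. A single matroid rank function can be sampled at every temperature [4]. Theorem 3 shows that sums of such functions admit no positive load threshold.

Bochner identities have recently led to new mixing results for pairwise spin systems [14, 20]. Our addition to the method is Lemma 1. The slab estimate in its proof is a functional form of Erdős's Littlewood–Offord theorem [10]. The passage from the spectral gap to the mixing bound of Theorem 1 follows the entropic independence method [2, 3].

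## 6 Conclusion

We determined the temperature threshold for sampling from sums of concave functions of modular functions, up to a constant factor, and showed that the Gibbs sampler attains it. We did not optimize the constants, and we do not know whether the mixing time is $O(n\log n)$ throughout the tractable regime. For unweighted cardinality terms, the critical load is at least of order $k^{-1/3}$ and tends to zero, but its rate of decay remains open.

# A Rapid Mixing Proofs

## A.1 Summation by parts

We work in the setting of Lemma 1 and put $\alpha=k^{-1/3}$, so that $\alpha\sqrt k=\alpha^{-1/2}$. A *field* is a family of functions $c=(c_v)_{v\in B}$ with $B\subseteq[d]$. The squared norm of any family is the sum of the squared norms of its members. We write $\nabla g=(\partial_vg)_v$.

Let $g^v$ be $g$ composed with the flip of coordinate $v$. The assumption on $\rho$ gives $\|g^v\|\le C\|g\|$ and $\|g^v\|_*\le C\|g\|_*$. The adjoint of $\partial_v$ for counting measure is $\partial_v^*g=(2x_v-1)(g+g^v)$, and we set $\operatorname{div}c=\sum_{v\in B}\partial_v^*c_v$. The product rules are

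$$\partial_v(bg)=b\,\partial_vg+g^v\partial_vb,\qquad\partial_v^*(bg)=b\,\partial_v^*g-g^v\partial_vb.\tag{6}$$

**Lemma A.1.** *For every field $c$ on $B$ and every function $g$:*

*(a)* $\|\operatorname{div}c\|\le C(1+\alpha\sqrt{|B|})\|c\|+C\|\nabla c\|$.

*(b)* $\|\nabla^2g\|\le C\|\operatorname{div}\nabla g\|+C\alpha^{-1/2}\|\nabla g\|$.

*(c)* $\operatorname{div}c=D_1+D_2$*, where* $\|D_1\|\le C\|c\|_*$ *and* $\|D_2\|_*\le C\alpha^{-1/2}\|c\|_*$.

*Proof.* Since $\partial_u$ and $\partial_v^*$ commute for $u\ne v$, every field $e$ on $B$ satisfies

$$\sum_x(\operatorname{div}e)^2=\sum_x\Big[\sum_{v\in B}(\partial_v^*e_v)^2+\sum_{u\ne v\in B}\partial_ve_u\,\partial_ue_v\Big].\tag{7}$$

Take $e=\psi c$ with $\psi=\sqrt\rho$, and note that $|\partial_v\psi|\le C\alpha\psi$. By (6), both the function $\operatorname{div}e-\psi\operatorname{div}c$ and the array $(\partial_ve_u-\psi\,\partial_vc_u)_{u,v\in B}$ have unweighted $\ell^2$ norm at most $C\alpha\sqrt{|B|}\,\|c\|$. Applying Cauchy–Schwarz in (7) proves (a).

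If $c=\nabla g$, then $\partial_vc_u=\partial_uc_v$. The right side of (7) is then at least $\frac12\|\nabla^2g\|^2-C\alpha^{-1}\|\nabla g\|^2$, which proves (b).

For (c), given $g$, let $\bar g$ minimize $\alpha^{-1}\|g-\bar g\|^2+\|\nabla\bar g\|^2$. Comparison with $g$ itself gives

$$\|g-\bar g\|\le\alpha^{1/2}\|\nabla g\|,\qquad\|\nabla\bar g\|\le\|\nabla g\|.$$

The optimality condition is $\operatorname{div}(\rho\nabla\bar g)=\alpha^{-1}\rho\,(g-\bar g)$. By (6),

$$|\operatorname{div}\nabla\bar g|\le\alpha^{-1}|g-\bar g|+C\alpha\sum_v|\partial_v\bar g|,$$

so (b) yields $\|\nabla^2\bar g\|\le C\alpha^{-1/2}\|\nabla g\|$.

Apply this construction to every $c_v$, and set $D_1=\operatorname{div}(c-\bar c)$ and $D_2=\operatorname{div}\bar c$. Part (a) gives the required bounds on $\|D_1\|$ and $\|D_2\|$. With $\bar c_z=0$ for $z\notin B$, we have $\partial_zD_2=\sum_{v\ne z}\partial_v^*\partial_z\bar c_v+\partial_z\partial_z^*\bar c_z$. Hence (a) also gives

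$$\|\partial_zD_2\|\le C\big(\alpha^{-1/2}\|\partial_z\bar c\|+\|\nabla\partial_z\bar c\|+\|\bar c_z\|\big).$$

Squaring and summing over $z$ completes the proof. ∎

For a function $b$ and a field $c$ on $B$, define

$$\mathcal B(R;b,c)=\Big\langle b\sum_{v\in B}c_v\,\partial_vR\Big\rangle.$$

**Lemma A.2.** *Let $y=w\cdot x-t$ with $w\ge0$, and let $r>0$. Suppose that $j\ge1$ of the weights are at least $r/2$. Put $A=\{|y|\le r\}$ and $\tau=\alpha+j^{-1/2}$.*

*(a) If $|R|\le1$, then* $|\mathcal B(R;b,c)|\le C(1+\alpha\sqrt{|B|})\|b\|_*\|c\|_*$.

*(b) For every $g$,* $\|\mathbb 1_Ag\|^2\le C\tau\|g\|_*^2$.

*(c) If $|R|\le\mathbb 1_A$, then* $|\mathcal B(R;b,c)|\le C\alpha^{-1/2}\tau\|b\|_*\|c\|_*$.

*Proof.* We have $\mathcal B(R;b,c)=\sum_xR\operatorname{div}(\rho bc)$, so (6) gives

$$|\mathcal B(R;b,c)|\le\Big\langle|R|\Big[|b|\,|\operatorname{div}c|+C\alpha|b|\sum_{v\in B}|c_v^v|+C\sum_{v\in B}|\partial_vb|\,|c_v^v|\Big]\Big\rangle.\tag{8}$$

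Part (a) follows from Cauchy–Schwarz and Lemma A.1(a).

For (b), let $B$ consist of the $j$ heavy coordinates, and let $R$ be $y/(2r)$ clipped to $[-1,1]$. For $v\in B$ we have $\partial_vR\ge\frac14\mathbb 1_A$. Applying (a) with $b=g$ and every $c_v=g$ gives

$$\tfrac j4\|\mathbb 1_Ag\|^2\le C(1+\alpha\sqrt j)\sqrt j\,\|g\|_*^2.$$

For (c), combine (b) with Lemma A.1(c). Since $\tau\ge\alpha$, we get $\|\mathbb 1_A\operatorname{div}c\|\le C\sqrt{\tau/\alpha}\,\|c\|_*$. By Cauchy–Schwarz and (b), the three terms in (8) are at most $C\|b\|_*\|c\|_*$ times $\tau\alpha^{-1/2}$, $\tau\alpha\sqrt k$ and $\sqrt\tau$, respectively. Each of these factors is at most $\tau\alpha^{-1/2}$. ∎

## A.2 Proof of Lemma 1

Flipping coordinate $v$ and negating $c_v$ preserves both claims, and coordinates of weight zero can be fixed and summed over at the end. We may therefore assume that $w_1\ge\dots\ge w_d>0$.

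Now $0\le\partial_u\chi\le w_u$ and $\partial_u\partial_v\chi\ge0$. Lemma A.2(a), with $R=\partial_u\chi/w_u$, $b=g$ and every $c_v=g$, proves (5).

For (4), put $\mathcal N^2=\sum_vw_v\|c_v\|_*^2$. The left side of (4) equals

$$\sum_{v\le u}\kappa_{uv}\langle c_uc_v\,\partial_v\partial_u\chi\rangle,$$

where $\kappa_{uv}=2$ for $v<u$ and $\kappa_{uu}=1$. By the ordering of the weights,

$$\|(\kappa_{uv}c_v)_{v\in B}\|_*\le2\mathcal N/\sqrt{w_i}\qquad\text{whenever }B\subseteq[i],\ i\le u.\tag{9}$$

Let $K=\lceil\alpha^{-2}\rceil$ and $s_j=\sum_{u>j}w_u$. Let $j_0$ be the least $j\ge0$ such that either $j=\min\{K,d\}$ or $w_{j+1}\le\alpha^2s_j$. Put $s=s_{j_0}$ and $T=\{j_0+1,\dots,d\}$.

**Pairs with $v\le j_0$.** If $j_0\ge1$, minimality gives $w_{j_0}>\alpha^2s$. For each $u$, apply Lemma A.2(a) with $R=\partial_u\chi/w_u$, $b=c_u$ and $B=[\min\{u,j_0\}]$. Here $\alpha\sqrt{|B|}\le2$. By (9) and Cauchy–Schwarz, these pairs contribute at most

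$$C\mathcal N\sum_u\frac{w_u\|c_u\|_*}{\sqrt{w_{\min\{u,j_0\}}}}\le C\mathcal N^2\sqrt{j_0+s/w_{j_0}}\le C\alpha^{-1}\mathcal N^2$$

in absolute value.

**Pairs within $T$.** Assume that $T$ is nonempty. Let $y=w\cdot x-t$, $I=\mathbb 1\{y>0\}$ and $R_u=\partial_u\chi-w_uI$. Then

$$|R_u|\le w_u\mathbb 1\{|y|\le w_u\}.$$

The symmetry $\partial_v\partial_z\chi=\partial_z\partial_v\chi$ reads

$$w_z\partial_vI=w_v\partial_zI+\partial_zR_v-\partial_vR_z.$$

Sum this over $z\in T$, divide by $s$, and substitute into $\partial_v\partial_u\chi=w_u\partial_vI+\partial_vR_u$. For all $u,v$, including $u=v$, we obtain

$$\partial_v\partial_u\chi=w_uw_vQ+\partial_vR_u-\frac{w_u}s\sum_{z\in T}\partial_vR_z+\frac{w_u}s\sum_{z\in T}\partial_zR_v,\tag{10}$$

where $Q=s^{-1}\sum_{z\in T}\partial_zI\ge0$. The first term contributes $\langle Q\,(\sum_{u\in T}w_uc_u)^2\rangle\ge0$.

To bound the other three, let $n_z$ be the number of weights that are at least $w_z/2$, and put $\tau_z=\alpha+n_z^{-1/2}$. Lemma A.2(c) gives

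$$|\mathcal B(R_z;b,e)|\le C\alpha^{-1/2}w_z\tau_z\|b\|_*\|e\|_*\tag{11}$$

for every function $b$ and field $e$. We also have

$$\sum_z\tau_z^2\le C\alpha^{-1},\qquad\sum_{z\in T}w_z\tau_z^2\le C\alpha^2s,\qquad\sum_{z\in T}w_z\tau_z\le C\alpha s.\tag{12}$$

The first bound holds because $n_z\ge z$. The second is immediate if $j_0=K$. Otherwise $w_{j_0+1}\le\alpha^2s$. Group the weights of $T$ into the intervals $(2^{-i-1}w_{j_0+1},2^{-i}w_{j_0+1}]$ for $i\ge0$. Each $n_z$ is at least the size of its group, so $\sum_{z\in T}w_z/n_z\le2w_{j_0+1}$, and the second bound follows. The third follows from the second by Cauchy–Schwarz.

For the second term of (10), use (11) with $b=c_u$. By (9) and (12), its contribution is at most

$$C\alpha^{-1/2}\mathcal N\sum_{u\in T}\tau_u\sqrt{w_u}\,\|c_u\|_*\le C\alpha^{-1}\mathcal N^2.$$

In the same way, the third term contributes at most

$$C\alpha^{-1/2}\mathcal N\Big(\frac1s\sum_{z\in T}w_z\tau_z\Big)\sum_{u\in T}\sqrt{w_u}\,\|c_u\|_*\le C\alpha^{1/2}\sqrt k\,\mathcal N^2=C\alpha^{-1}\mathcal N^2.$$

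For the fourth term, fix $v\in T$ and let $W_v=\sum_{u\ge v}\kappa_{uv}w_uc_u$, so that $\|W_v\|_*\le2\sqrt s\,\mathcal N$. Use (11) with $b=c_v$ and the field $e_z=W_v/s$ for $z\in T$. This field has norm at most $2\sqrt{k/s}\,\mathcal N$. Summing over $v$ gives at most

$$C\alpha^{-1/2}\sqrt{k/s}\,\mathcal N\sum_{v\in T}w_v\tau_v\|c_v\|_*\le C\alpha^{1/2}\sqrt k\,\mathcal N^2=C\alpha^{-1}\mathcal N^2.$$

All three bounds are in absolute value, which proves (4). ∎

## A.3 Proof of Theorem 1

We work with (2). By taking $C_0$ large, we may assume that $\eta$, and hence $\lambda$, is below any fixed absolute constant. In particular, $|\partial_v\log\rho|\le\lambda\le k^{-1/3}$. Since signed weights are allowed, we may flip coordinates so that $\pi_v:=\pi(x_v=1)\le1/2$ for all $v$.

**The Bochner identity.** For a function $g$, define

$$a_u=\partial_ug,\qquad r_u=\frac{p(x_{-u},1)}{p(x_{-u},0)},\qquad h_u=\big(x_u-r_u(1-x_u)\big)a_u,\qquad h=\sum_uh_u.$$

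Then $\mathbb E[h_u\mid x_{-u}]=0$ and $\mathbb E[g'h]=\sum_u\mathbb E[x_u\,\partial_ug'\,\partial_ug]$ for every $g'$. Thus $g\mapsto h$ is self-adjoint, its kernel consists of the constants, and every mean-zero function $h$ arises in this way. It suffices to prove that

$$\sum_{u\ne v}\mathbb E[h_uh_v]\ge-C_0\eta\sum_u\mathbb Eh_u^2.\tag{13}$$

Indeed, with $\gamma=1-C_0\eta$, this says that $\gamma\sum_u\mathbb Eh_u^2\le\mathbb Eh^2$. Consequently,

$$\mathbb Eh^2=\sum_u\mathbb E\big[(h-\mathbb E[h\mid x_{-u}])h_u\big]\le\Big(\sum_u\mathbb E\operatorname{Var}(h\mid x_{-u})\Big)^{1/2}\big(\mathbb Eh^2/\gamma\big)^{1/2},$$

which is (3).

Fix $u\ne v$ and all other coordinates. On the resulting square, the quantities

$$D=\partial_u\partial_vg,\qquad J=\sum_\ell\partial_u\partial_v\chi_\ell,\qquad\bar J=\sum_\ell|\partial_u\partial_v\chi_\ell|\le\lambda$$

are constant. Let $p_{00},p_{10},p_{01},p_{11}$ be the probabilities of the corners, and let $a,b$ be the values of $a_u,a_v$ at the corner $00$. The square contributes

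$$\frac{p_{10}p_{01}}{p_{00}}ab-p_{11}a(b+D)-p_{11}(a+D)b+p_{11}(a+D)(b+D)=p_{11}\big[(e^J-1)ab+D^2\big]$$

to $\mathbb E[h_uh_v]$.

Define the measures $\mu_u(x)=\pi_u\pi(x_{-u})\rho(x)$ and $\mu_{uv}(x)=\pi_u\pi_v\pi(x_{-uv})\rho(x)$. At each corner, $\mu_{uv}=p_{11}(1+O(\lambda))$, $a_u\in\{a,a+D\}$ and $a_v\in\{b,b+D\}$. Hence $p_{11}(e^J-1)ab$ differs from $\frac14\sum_{\rm corners}\mu_{uv}Ja_ua_v$ by at most

$$Cp_{11}\bar J\big[\lambda(a^2+b^2)+|D|(|a|+|b|)+D^2\big]\le\tfrac14p_{11}D^2+Cp_{11}\lambda\bar J(a^2+b^2).$$

Summing over squares, and writing $\mu[\cdot]$ for an integral, gives

$$\mathbb E[h_uh_v]\ge\mu_{uv}\Big[\tfrac18D^2+\tfrac14Ja_ua_v-C\lambda\bar J(a_u^2+a_v^2)\Big].\tag{14}$$

**Averaging over faces.** Let $A\subseteq V$ contain each $v$ independently with probability $2\pi_v$. Give the face $\{x:x_v=0\text{ for }v\notin A\}$ the weight $2^{-|A|}\rho$. A subscript $A$ indicates integrals and norms on this face, with derivatives taken along $A$. For every function $G$,

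$$\mu_u[G]=\mathbb E_A\big[\mathbb 1_{u\in A}\langle G\rangle_A\big],\qquad\mu_{uv}[G]=\mathbb E_A\big[\mathbb 1_{u,v\in A}\langle G\rangle_A\big].$$

For each $A$ and $\ell$, fix the coordinates outside $A\cap\operatorname{supp}w_\ell$, apply Lemma 1 to the remaining cube, and sum over the fixed coordinates. Since $\lambda k^{2/3}\le k^{1/3}$, we get

$$\sum_{u,v\in A}\Big\langle\tfrac14a_ua_v\partial_u\partial_v\chi_\ell-C\lambda(a_u^2+a_v^2)|\partial_u\partial_v\chi_\ell|\Big\rangle_A\ge-Ck^{1/3}\sum_{u\in A}|w_{\ell u}|\,\|a_u\|_{*,A}^2.$$

Summing over $\ell$ and using (14) yields

$$\sum_{u\ne v}\mathbb E[h_uh_v]\ge\mathbb E_A\sum_{u\in A}\Big[\big(\tfrac18-C\eta\big)\|\nabla a_u\|_A^2-C\eta\|a_u\|_A^2\Big]\ge-C\eta\sum_u\mu_u[a_u^2].$$

Finally, $\mu_u[a_u^2]\le3\,\mathbb E[x_ua_u^2]\le3\,\mathbb Eh_u^2$. This proves (13), and with it the spectral gap bound.

**The mixing time.** Inequality (3) holds for every conditioning and every modular tilt of $p$. Applied to linear functions, it gives $\gamma\operatorname{Cov}(x)\preceq\operatorname{diag}(\operatorname{Var}x_v)$ for each of these distributions.

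For $z\in(0,1)^n$, the function $\min\{\mathrm{KL}(\nu\|p):\mathbb E_\nu x=z\}$ has as its Hessian the inverse covariance matrix of the tilt with mean $z$. This dominates $\gamma\operatorname{diag}(1/(z_v(1-z_v)))$. Integrating twice from $z=\mathbb E_px$ gives

$$\mathrm{KL}(\nu\|p)\ge\gamma\sum_v\mathrm{KL}(\nu_v\|p_v),$$

where $\nu_v$ and $p_v$ are the marginals. The same holds under every conditioning.

Now reveal the coordinates in random order. By the chain rule, when $j$ coordinates remain, revealing one more retains at least a fraction $1-1/(\gamma j)$ of the conditional divergence in expectation. Since $\gamma\ge2/3$, the last coordinate carries at least a fraction

$$\prod_{j=2}^n\Big(1-\frac1{\gamma j}\Big)\ge\frac{n^{-1/\gamma}}{C}$$

of $\mathrm{KL}(\nu\|p)$. By convexity of the divergence, one Gibbs step removes at least this fraction. The initial divergence is at most $\log(1/p_{\min})$, and $1/\gamma\le1+2C_0\eta$. Pinsker's inequality completes the proof. ∎

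# B Hardness Proofs

## B.1 The gadget

Only the product $\beta F$ matters, so we take $\beta=1$. Let $\omega>0$ be a small rational number. A *block* is a set of $2M$ elements, and its *height* is the number of its selected elements minus $M$. The number of subsets of height $x$ is proportional to $b(x)=\binom{2M}{M+x}/\binom{2M}M$, and

$$b\le1,\qquad b(x)\ge(1-|x|/M)^{|x|}\ge e^{-2x^2/M}\quad\text{for }|x|\le M/2.\tag{15}$$

A *link* is a term $-\omega|\sum_ia_iZ_i|$, where the $Z_i$ are heights and $a_i>0$. Since $-|y-t|=2\min\{y,t\}-y-t$, a link has the form (1). It adds at most $2\omega a_i$ to $f(\{v\})$ for each element $v$ of block $i$.

An *attachment* to a block of height $X$ is a collection of new blocks, with links among them and $X$. Summing over the new blocks gives a factor proportional to $e^{A(X)}$, for some function $A$. Our attachments add at most $2\omega$ to the singleton values in the block $X$, and their own elements have singleton value at most $6\omega$.

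The *gadget* has blocks of heights $X_1,\dots,X_N,Y_1,\dots,Y_N$. It has a term $-(\omega/N)|X_i+Y_j|$ for every $i,j$, and a separate copy of the attachment on each $X_i$. The *type* of a configuration consists of the empirical distributions of the $X_i$ and of the $Y_j$. We regard it as a pair of independent random variables $(X,Y)$.

For fixed $M$ there are $N^{O(1)}$ types, and they become dense among all pairs supported in $[-M,M]$. By the standard count of sequences of a given type [13], the total weight of a type is a common explicit factor times $\exp(N\Phi+O(\log N))$, where

$$\Phi=\Phi_0+\mathbb E[\log b(X)+\log b(Y)+A(X)],\qquad\Phi_0=H(X)+H(Y)-\omega\,\mathbb E|X+Y|,$$

and $H$ denotes entropy. We call the gadget *bistable at $t$* if there are two pairs, one with $\mathbb EX<t$ and one with $\mathbb EX>t$, that both have larger $\Phi$ than every pair with $\mathbb EX=t$.

**Lemma B.1.** *Suppose that the gadget is bistable. Then the class of models of load at most $6\omega$ built from copies of the gadget, modular terms, and nonnegative multiples of terms $\min\{x_u+x_v,1\}$ is hard.*

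*Proof.* By continuity in $h$, we can choose $h$ so that $\Phi+h(\mathbb EX-t)$ has equal maxima on $\{\mathbb EX\le t\}$ and $\{\mathbb EX\ge t\}$. The added term is nonnegative at one of the two pairs that witness bistability. Hence no maximizer has $\mathbb EX=t$.

Add the modular term $h\sum_iX_i$ to the gadget, and let $\tilde\Phi$ be the resulting function, shifted to have maximum zero. Let $t_0-r$ and $t_0+r$ be the smallest and largest values of $\mathbb EX$ among its maximizers, so that $t_0-r<t<t_0+r$.

A Gibbs step changes $\mathbb EX$ by at most $1/N$. The set $\{|\mathbb EX-t|\le1/N\}$ has probability $e^{-\Omega(N)}$, while each side of it has probability $e^{-o(N)}$. The bottleneck bound [15] gives $t_{\rm mix}(1/4)\ge e^{\Omega(N)}$.

Next, let $G$ be a graph of maximum degree three, with $\nu$ vertices, edge set $E$, and maximum cut size $\mathrm{MC}$. There is a constant $\delta_0>0$ such that estimating $\mathrm{MC}$ within $\delta_0\nu$ is NP-hard [1]. Place a gadget on each vertex, and for each edge $aa'$ add

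$$-\frac\zeta N\sum_{i,j}(X_i^a-t_0)(X_j^{a'}-t_0).$$

These terms are allowed, because $-x_ux_v=\min\{x_u+x_v,1\}-x_u-x_v$. They add at most $6M\zeta$ to a singleton value, so the load is at most $6\omega$ for small $\zeta$. Vectors of types are now weighted according to

$$\Psi=\sum_a\tilde\Phi(X^a,Y^a)-\zeta\sum_{aa'\in E}(\mathbb EX^a-t_0)(\mathbb EX^{a'}-t_0).$$

Let $\Delta$ be the distance from $\mathbb EX$ to the interval $[t_0-r,t_0+r]$. Clipping one mean to this interval changes the edge sum by at most $6M\Delta$. The edge sum is multi-affine, so its minimum over clipped means is attained at endpoints. Therefore,

$$0\le\max\Psi-\zeta r^2(2\,\mathrm{MC}-|E|)\le\nu\max(\tilde\Phi+6M\zeta\Delta).$$

Since $\Delta$ is continuous and vanishes at all maximizers of $\tilde\Phi$, compactness shows that the last maximum is $o(\zeta)$ as $\zeta\to0$.

There are $N^{O(\nu)}$ vectors of types. As $N\to\infty$, and uniformly in $G$, it follows that

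$$N^{-1}\log Z=c_0\nu+\max\Psi+o(1)\nu$$

for a fixed constant $c_0$. For the same reason, a sample from $p$ satisfies $\Psi\ge\max\Psi-o(1)\nu$ with probability at least $0.99$.

Fix $\zeta$ small, then fix $N$ large, and round the remaining real constants to rationals. The model has $n=\Theta(\nu)$ elements. For small $\delta$, an $e^{\delta n}$-approximation of $Z$ determines $\mathrm{MC}$ within $\delta_0\nu$. Evaluating $\Psi$ on an approximate sample does the same with probability at least $0.74$. A polynomial-time sampler would thus give NP ⊆ BPP, and hence NP = RP. ∎

The function $\Phi_0$ is invariant under the shifts $(X,Y)\mapsto(X+j,Y-j)$, $j\in\mathbb Z$. Let $\Phi^*$ be its supremum over independent, finitely supported, integer-valued pairs.

**Lemma B.2.** *For all sufficiently small $\omega$, the value $\Phi^*$ is finite, and the following hold.*

*(a) If $\Phi_0(X,Y)\ge\Phi^*-1$, then $\mathbb E|X-\mathbb EX|$ and $\mathbb E|Y-\mathbb EY|$ are at most $C/\omega$.*

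*(b) Some pair supported in $[-\omega^{-2},\omega^{-2}]$ has $\Phi_0\ge\Phi^*-\omega$ and $\mathbb EX^2,\mathbb EY^2\le C/\omega^2$.*

*Proof.* Let $D=\mathbb E|X+Y|$. Jensen's inequality gives $\mathbb E|X+\mathbb EY|\le D$. By the variational principle for entropy,

$$H(X)\le\frac{\omega D}4+\log\sum_{x\in\mathbb Z}e^{-\omega|x+\mathbb EY|/4}\le\frac{\omega D}4+\log\frac C\omega,$$

and likewise for $Y$. Thus $\Phi_0\le2\log(C/\omega)-\omega D/2$. Uniform distributions on $\{1,\dots,\lceil1/\omega\rceil\}$ show that $\Phi^*\ge2\log(1/\omega)-C$. Hence $\Phi_0\ge\Phi^*-1$ forces $D\le C/\omega$. Both mean absolute deviations are at most $2D$, which proves (a).

For (b), take a pair with $\Phi_0\ge\Phi^*-\omega/2$, and shift it so that $|\mathbb EY|\le1$. Then $\mathbb E|Y|\le C/\omega$ by (a). For fixed $Y$, the law of $X$ that maximizes $\Phi_0$ is proportional to $\exp(-\omega\,\mathbb E|x+Y|)$. This is within constant factors of $e^{-\omega|x|}$. Replace $X$ by this law conditioned on $[-\omega^{-2},\omega^{-2}]$. The replacement lowers $\Phi_0$ by at most $Ce^{-1/\omega}$ and gives $\mathbb EX^2\le C/\omega^2$. Now replace $Y$ in the same way. ∎

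We will use the Fourier transform

$$\hat K(\theta)=\sum_{z\in\mathbb Z}e^{-\omega|z|}e^{iz\theta}=\frac{\sinh\omega}{\cosh\omega-\cos\theta},$$

which is positive and strictly decreasing on $[0,\pi]$.

## B.2 Proof of Theorem 2

Let $q=\lceil C_2/\omega\rceil$ and $M=\lceil q^2/\omega\rceil$, where $C_2\ge1$ is an absolute constant chosen below. We take $\omega$ small in terms of $C_2$. The constants $C$ in this proof do not depend on $C_2$.

The attachment consists of $q$ blocks, each joined to $X$ by a link $-\omega|Z+X/q|$, where $Z$ is its height. Thus

$$A(x)=q\log\frac{\Theta(x/q)}{\Theta(0)},\qquad\Theta(t)=\sum_zb(z)e^{-\omega|z+t|}.$$

We first estimate $\Theta$ at an integer $j$. Let $P$ be the probability measure on $[-\pi,\pi]$ with density proportional to $\cos^{2M}(\theta/2)$. Then $b(z)=\int\cos(z\theta)\,dP$, and so $\Theta(j)=\int\cos(j\theta)\hat K\,dP$. We have $1-\cos(j\theta)\le j^2(1-\cos\theta)$, and $\hat K$ is a decreasing function of $1-\cos\theta$. Chebyshev's integral inequality therefore gives

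$$0\le1-\frac{\Theta(j)}{\Theta(0)}\le j^2\int(1-\cos\theta)\,dP=j^2(1-b(1))\le\frac{j^2}M.$$

Between consecutive integers $\Theta''=\omega^2\Theta$. Hence, for $s\in[0,1]$,

$$\Theta(j+s)=\frac{\Theta(j)\sinh(\omega(1-s))+\Theta(j+1)\sinh(\omega s)}{\sinh\omega}.$$

With $\{\cdot\}$ denoting the fractional part, define

$$U(x)=q\log\frac{\cosh(\omega(\{x/q\}-1/2))}{\cosh(\omega/2)}.$$

The preceding estimates give $A\le U$ everywhere. Whenever $(|x|/q+1)^2\le M/2$, they also give

$$A(x)\ge U(x)-2q(|x|/q+1)^2/M.\tag{16}$$

The function $U$ is nonpositive, $q$-periodic and $(\omega^2/2)$-Lipschitz. It satisfies $U(0)=0$ and $U(q/2)\le-q\omega^2/9$.

Consider any pair with $\mathbb EX=q/2$. If $\Phi_0<\Phi^*-1$, then $\Phi<\Phi^*-1$. Otherwise Lemma B.2(a) gives

$$\Phi\le\Phi^*+\mathbb EU(X)\le\Phi^*-C_2\omega/9+C\omega.\tag{17}$$

Now take the pair $(X,Y)$ of Lemma B.2(b), together with its shift $(X+q,Y-q)$. For small $\omega$, both (15) and (16) apply on their supports. For both pairs, the expectation of $U$ is at least $-C\omega$, and the losses in (15) and (16) total at most $Cq^2/M\le C\omega$. Both pairs therefore satisfy

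$$\Phi\ge\Phi^*-C\omega.\tag{18}$$

Choose $C_2$ large enough that the bound in (18) exceeds the bound in (17), and that $|\mathbb EX|\le C/\omega<q/2$ for the unshifted pair. Then the gadget is bistable at $q/2$.

Lemma B.1 gives hardness at load $6\omega$ and arity $4M=O(\omega^{-3})$. For every sufficiently large $k$, we can choose $\omega=O(k^{-1/3})$ with $4M\le k$. ∎

## B.3 Proof of Theorem 3

Fix a sufficiently small $\omega\le\lambda/6$. Choose an integer $q\ge3$ with $(2\pi/q)(C/\omega+1)\le1/8$, where $C$ is the constant of Lemma B.2(a).

The attachment has blocks of heights $Z_1,\dots,Z_{2q-1},Z_1',\dots,Z_r'$. Writing $Z_{r+1}'=X$, its links have the arguments

$$D_i=Z_i+Z_{i+1}\ \ (1\le i\le2q-2),\qquad D_0=Z_1+Z_3+\dots+Z_{2q-1}+Z_1',\qquad D_i'=Z_i'+Z_{i+1}'\ \ (1\le i\le r).$$

All coefficients equal one, so every term has the form required by the theorem. Each new block lies in at most three links.

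First replace $b$ by one, and sum over all integer heights. There are integers $a_i$, depending only on $q$, such that

$$D_0=qZ_1+\sum_ia_iD_i+\sum_i\pm D_i'\pm X.$$

For fixed $X$, the heights are therefore in bijection with the integer vectors of link arguments that satisfy the corresponding congruence modulo $q$. By Fourier inversion on $\mathbb Z_q$, the sum equals

$$\frac1q\sum_{j=0}^{q-1}\cos\Big(\frac{2\pi jX}q\Big)\,\hat K\Big(\frac{2\pi j}q\Big)^{r+1}\prod_i\hat K\Big(\frac{2\pi ja_i}q\Big).$$

As $r$ grows, the term $j=0$ dominates, and the terms $j=1$ and $j=q-1$ dominate the rest. Divide by the term $j=0$, take the logarithm, and call the result $U(X)$. For a sufficiently large fixed $r$, there is a number $\sigma\in(0,1/2]$ such that

$$|U(x)-\sigma\cos(2\pi x/q)|\le\sigma/8\qquad\text{for all }x\in\mathbb Z.$$

Normalize $A$ by the same constant. By (15) and dominated convergence, $A\le U$, and $A\to U$ pointwise as $M\to\infty$.

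Consider any pair with $\mathbb EX=q/2$. If $\Phi_0\ge\Phi^*-1$, then Lemma B.2(a) gives $\mathbb E\cos(2\pi X/q)\le-7/8$, and so $\Phi\le\Phi^*-3\sigma/4$. Otherwise $\Phi\le\Phi^*-1+9\sigma/8$. In both cases $\Phi<\Phi^*$, for every $M$.

Finally, fix a finitely supported pair with $\Phi_0\ge\Phi^*-\sigma/8$ and $|\mathbb EX|\le1$. It satisfies $\mathbb E\cos(2\pi X/q)\ge7/8$. As $M\to\infty$, the values of $\Phi$ at this pair and at its shift by $q$ converge to a limit of at least $\Phi^*+5\sigma/8$. For large $M$ the gadget is therefore bistable at $q/2$, and Lemma B.1 applies with $k=2M(q+1)$. ∎
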